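\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bu}{\boldsymbol u}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{First order bounds for finite horizon problems: a short proof for the
discrete functional and a counterexample for the semi-Lagrangian scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Frutos and Novo \cite[Theorem 3]{FN} state an $O(h+k)$ error bound for the
semi-Lagrangian approximation of finite horizon control problems with bounded
Lipschitz data and convex sets of velocities and running costs. Here $h$ is the
time step, $k$ is the mesh size, and the constant grows linearly with a Lipschitz
constant $L_u$ of the computed controls. Their proof identifies the solution of
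the scheme with the infimum of an interpolated cost functional. We show that these
two functions can differ and that the bound is false for the scheme, even when
$L_u=0$. For the infimum of the functional, whenever the functional is defined, we
derive the bound from one short averaging lemma, with a constant free of $L_u$.
For the scheme, the same assumptions give $O(h+k/\sqrt h)$ and, on regular meshes,
$O(h+\sqrt k)$. Both orders are attained when $k=2h$. First order is recovered on
regular meshes if the state derivatives of the data are also Lipschitz, with a
constant exponential in $L_u$.
\end{abstract}

\section{Introduction}

Dynamic programming reduces a finite horizon control problem to the computation of
its value function $v$, from which feedback controls are obtained. A standard way
to compute $v$ is the semi-Lagrangian scheme, which combines Euler steps of length
$h$ with piecewise linear interpolation on a mesh of size $k$. We write $v_{h,k}^n$
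for its solution at time $t_n$.

The main theorem of de Frutos and Novo \cite[Theorem 3]{FN} asserts that, for
bounded Lipschitz data satisfying a convexity assumption,
\begin{equation}\label{claim}
|v_{h,k}^n(x)-v(x,t_n)|\le C_1h+C_2k,
\end{equation}
where $C_2$ depends linearly on a discrete Lipschitz constant $L_u$ of the
minimizing controls. Their argument estimates the infimum $w_{h,k}^n$ of a
functional with interpolated dynamics and costs, and relies on the identity
$w_{h,k}^n=v_{h,k}^n$. Our purpose is to simplify this analysis. However,
\emph{the theorem cannot be proved as stated, because both the identity and
\eqref{claim} are false in general}. We therefore treat the two functions
separately. Under the assumptions of \cite{FN} we prove the following.
\begin{itemize}
\item In a one-dimensional problem with $L_u=0$ and $k=2h$, the error of the scheme
is at least $\sqrt{h/3}$ (Theorem~\ref{th:counter}). This disproves \eqref{claim}.
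\item The bound \eqref{claim} holds for $w_{h,k}^n$ whenever the functional is
defined, for instance on convex domains (Theorem~\ref{th:main}). The constants do
not involve $L_u$. Neither mesh regularity nor Lipschitz continuity in the control
is needed.
\item The error of the scheme is $O(h+k/\sqrt h)$, and $O(h+\sqrt k)$ on regular
meshes (Theorem~\ref{th:scheme}). The example attains both orders.
\item If the mesh is regular and, in addition, the state derivatives of the data
are Lipschitz in state and control, then \eqref{claim} holds for the scheme
(Theorem~\ref{th:smooth}). Our $C_2$ is then exponential in $L_u$, not linear.
\end{itemize}

The simplified proof consists of Lemma~\ref{le:av} and Theorem~\ref{th:main}, and
does not use the other results. In one time step, the exact problem averages the
data over an interval, and the interpolated problem averages them over the vertices
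of a simplex. By convexity, either average can be replaced by a single control
value. One recursion then takes the place of the three trajectory comparisons in
\cite{FN}. We do not interpolate controls, estimate gradients of interpolants or
use an optimal control of the continuous problem.

Several of the ideas are known. Replacing a time average by one control value is
the device of \cite{BGZ} used in \cite{FN}; see \cite{DF} for the related analysis
of Euler's method for differential inclusions. What we add is that the same step
also handles the interpolation. The interpolated functional originates in the
infinite horizon paper \cite{FNinf}, and Alla and Mayer \cite{AM} use a variant of
it for finite horizon problems (see Remark~\ref{re:AM}).

For the scheme itself we use its classical interpretation as a controlled Markov
chain \cite{KD}. Delarue and Lagouti\`ere \cite{DL} analyze the upwind scheme
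through the fluctuations of a Markov chain, and Akian and Liu \cite{AL} use a
controlled chain to obtain first order for a minimum time problem under additional
regularity. The term $k/\sqrt h$ is not new. The classical estimate for the scheme,
recalled in \cite[Theorem 2.1]{AM}, is $O(\sqrt h+k/\sqrt h)$, and bounds in terms
of $h+k/\sqrt h$ are proved in \cite{PAP} for problems with monotone controls. Our
example is an instance of the familiar loss of half an order by monotone schemes
for linear advection; compare \cite{TT}. All proofs below are independent of these
references.

Section 2 states the problem and the assumptions. Section 3 defines the discrete
approximations and contains the counterexample. The error bounds are proved in
Section 4. An interpolation estimate, used only for the scheme, is left to the
appendix.

\section{Model problem and assumptions}

We keep the notation of \cite{FN}, except that $|\cdot|$ denotes the Euclidean norm
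(the Frobenius norm for matrices). Fix $t<T$, $\tau=T-t$, $\lambda\ge0$ and a
nonempty compact set $U\subset\R^m$. The dynamics $f$ and the running cost $L$ form
a continuous map
\[
F=(f,L):\R^d\times U\times[t,T]\to\R^{d+1},
\]
and $g:\R^d\to\R$ is the final cost. Given $t'\in[t,T]$ and a measurable control
$u:[t',T]\to U$, let $y$ solve $\dot y(s)=f(y(s),u(s),s)$, $y(t')=x$, and set
\begin{gather*}
J_{x,t'}(u)=\int_{t'}^Te^{-\lambda(s-t')}L(y(s),u(s),s)\,ds
+e^{-\lambda(T-t')}g(y(T)),\\
v(x,t')=\inf_uJ_{x,t'}(u).
\end{gather*}
The assumptions on the data in \cite[Theorem 3]{FN} amount to the following, for
some constants $M$, $K$ and all values of the arguments.
\begin{itemize}
\item[(H)] $|F|\le M$, $|g|\le M$, $|g(x)-g(x')|\le K|x-x'|$, and
\[
|F(x,u,s)-F(x',u,s')|\le K(|x-x'|+|s-s'|).
\]
\item[(CA)] The set $F(x,U,s)\subset\R^{d+1}$ is convex.
\item[(HU)] $|F(x,u,s)-F(x,u',s)|\le K|u-u'|$.
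\end{itemize}
Among our error bounds, only Theorem~\ref{th:smooth} uses (HU).

\section{Fully discrete approximations}

Put $h=\tau/N$, $t_j=t+jh$ and $\delta_h=1-\lambda h$. As in \cite{FN}, $\Omega$ is
a bounded polyhedron that is invariant under small Euler steps. Throughout, $h$ is
so small that $\lambda h<1$ and
\begin{equation}\label{inv}
x+h'f(x,u,s)\in\overline\Omega\qquad
(x\in\overline\Omega,\ u\in U,\ s\in[t,T],\ 0\le h'\le h).
\end{equation}
Take a conforming triangulation of $\overline\Omega$ with nodes
$x_1,\dots,x_{n_s}$ and largest diameter $k$. Let $V^k$ be the space of continuous
functions that are affine on each simplex, $\mu_i$ its nodal basis, and
$I_kg=\sum_ig(x_i)\mu_i$. For $x\in\overline\Omega$,
\begin{equation}\label{bary}
\mu_i(x)\ge0,\quad \sum_i\mu_i(x)=1,\quad \sum_i\mu_i(x)x_i=x,\quad
|x_i-x|\le k\ \text{ if }\mu_i(x)>0.
\end{equation}
When we call the mesh regular, we need only the following condition.
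\begin{itemize}
\item[(R)] Every simplex has circumradius at most $\kappa k$, with $\kappa$ fixed.
\end{itemize}
Shape regular families satisfy (R). Indeed, their simplices, scaled to diameter one
and translated, lie in a compact set of nondegenerate simplices.

From now on we fix $0\le n\le N-1$ and $x\in\overline\Omega$. Sums over $j$ run
from $n$ to $N-1$.

\medskip\noindent\textbf{The scheme.}
The functions $v_{h,k}^j\in V^k$ are defined by $v_{h,k}^N=I_kg$ and
\begin{equation}\label{scheme}
v_{h,k}^j(x_i)=\min_{u\in U}\bigl\{hL(x_i,u,t_j)
+\delta_hv_{h,k}^{j+1}(x_i+hf(x_i,u,t_j))\bigr\}.
\end{equation}
Choose a minimizer $a_j^*(x_i)$ at each node and level. The constant of \cite{FN},
maximized over the time levels, is
\[
L_u=\max_j\,\max_{i\ne l}\frac{|a_j^*(x_i)-a_j^*(x_l)|}{|x_i-x_l|}.
\]

\medskip\noindent\textbf{The functional of \cite{FN}.}
Given a control value $u_j^i\in U$ for each node $x_i$ and each level $j$, put
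$\hat y_n=x$ and
\begin{align}
\hat y_{j+1}&=\hat y_j+h\sum_i\mu_i(\hat y_j)f(x_i,u_j^i,t_j),\notag\\
J_{h,k}^n(x,(u_j^i))&=h\sum_j\delta_h^{j-n}\sum_i\mu_i(\hat y_j)L(x_i,u_j^i,t_j)
+e^{-\lambda(T-t_n)}I_kg(\hat y_N),\notag\\
w_{h,k}^n(x)&=\inf_{(u_j^i)}J_{h,k}^n(x,(u_j^i)).\label{w}
\end{align}
This is the definition in \cite[(17)--(20)]{FN}. There, as here, it presupposes
that the points $\hat y_j$ stay in $\overline\Omega$ for all choices of controls,
and we say in that case that $w_{h,k}^n(x)$ \emph{is defined}. This is automatic
when $\Omega$ is convex, since $\hat y_{j+1}$ is a convex combination of the points
$x_i+hf(x_i,u_j^i,t_j)\in\overline\Omega$.

\medskip\noindent\textbf{A characterization of the scheme.}
The scheme also minimizes a cost, but along random trajectories. A \emph{feedback}
is a family $a=(a_n,\dots,a_{N-1})$ of maps from the nodes to $U$. It defines a
Markov chain on the nodes as follows. Let $X_n=x_i$ with probability $\mu_i(x)$.
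Given $X_n,\dots,X_j$, put
\[
A_j=a_j(X_j),\qquad P_j=X_j+hf(X_j,A_j,t_j),
\]
and let $X_{j+1}=x_i$ with probability $\mu_i(P_j)$. The following fact is standard
\cite{KD}.

\begin{theorem}\label{th:chain}
For every feedback $a$,
\begin{equation}\label{chain}
v_{h,k}^n(x)\le\E\Bigl[h\sum_j\delta_h^{j-n}L(X_j,A_j,t_j)
+\delta_h^{N-n}g(X_N)\Bigr],
\end{equation}
with equality for $a=a^*$.
\end{theorem}

\begin{proof}
Since $v_{h,k}^{j+1}\in V^k$, the conditional mean of $v_{h,k}^{j+1}(X_{j+1})$
given $X_n,\dots,X_j$ is $v_{h,k}^{j+1}(P_j)$. Hence \eqref{scheme} gives
\[
\E\,v_{h,k}^j(X_j)\le h\,\E\,L(X_j,A_j,t_j)+\delta_h\,\E\,v_{h,k}^{j+1}(X_{j+1}),
\]
with equality for $a^*$. Multiply by $\delta_h^{j-n}$, sum over $j$, and use
$\E\,v_{h,k}^n(X_n)=v_{h,k}^n(x)$.
\end{proof}

The chain spreads out, while the trajectory $\hat y_j$ does not. This is enough to
disprove \eqref{claim}.

\begin{theorem}\label{th:counter}
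Let $d=1$, $[t,T]=[0,1]$, $\Omega=(0,3)$, $U=\{0\}$, $\lambda=0$, $L=0$ and
\[
f(x)=\min\{1,\max\{3-x,0\}\},\qquad g(x)=\min\{|x-1|,1\}.
\]
Let $N$ be even, $h=1/N$, and take the uniform mesh of size $k=2h$. Then {\rm(H)},
{\rm(CA)}, {\rm(HU)}, {\rm(R)} and \eqref{inv} hold, $L_u=0$, and
\[
v(0,0)=w_{h,k}^0(0)=0,\qquad v_{h,k}^0(0)\ge\sqrt{h/3}.
\]
In particular, \eqref{claim} fails as $N\to\infty$.
\end{theorem}

\begin{proof}
The assumptions hold with $M=K=1$ and $\kappa=1/2$. For \eqref{inv}, note that
$0\le f(x)\le3-x$ on $[0,3]$. Since $U$ is a single point, (CA) holds and $L_u=0$.
The points $0,1,2,3$ are nodes, so $f$ and $g$ coincide with their interpolants.
Starting from $0$ we get $y(s)=s$ and $\hat y_j=jh$, and therefore
$v(0,0)=w_{h,k}^0(0)=g(1)=0$.

If $X_j\le2$, then $P_j=X_j+h$ is the midpoint of a cell, and $X_{j+1}$ equals
$X_j$ or $X_j+2h$, each with probability $1/2$. By induction from $X_0=0$ we have
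$0\le X_j\le2jh\le2$ for all $j\le N$. Thus $X_N=1+hS$, where $S$ is a sum of $N$
independent symmetric signs, and Theorem~\ref{th:chain} gives
\[
v_{h,k}^0(0)=\E\,g(X_N)=h\,\E|S|.
\]
We have $\E S^2=N$ and $\E S^4=3N^2-2N\le3N^2$. H\"older's inequality
$\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$ now yields $\E|S|\ge\sqrt{N/3}$.
\end{proof}

\begin{remark}\label{re:AM}
The step of \cite{FN} that fails is the assertion, made after Theorem 2 of that
paper, that $w_{h,k}^n\in V^k$. In the example, $w_{h,k}^{N-1}(x)=g(x+h)$ on
$[0,2]$, and this function has a corner at $1-h$, the midpoint of a cell. The case
$N=2$ can be checked by hand: $v_{h,k}^1(0)=v_{h,k}^1(1)=1/2$, so
$v_{h,k}^0(0)=1/2$, whereas $w_{h,k}^0(0)=0$.

A positive discount only multiplies $v_{h,k}^0(0)$ by
$\delta_h^N\to e^{-\lambda}$. The example therefore also contradicts
\cite[Theorem 3.2]{AM}, which asserts for large $\lambda$ an error of order $h+k$
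plus the oscillation of the controls in time. That oscillation is zero here.
\end{remark}

\section{Error analysis}

The letter $C$ denotes constants that depend only on $M$, $K$, $\lambda$ and
$\tau$, and also on $\kappa$ and $\operatorname{diam}\Omega$ where (R) is assumed.

We compare every problem with the Euler problem in $\R^d$. For
$\bu=(u_n,\dots,u_{N-1})\in U^{N-n}$, put $y_n=x$,
$y_{j+1}=y_j+hf(y_j,u_j,t_j)$, and
\[
J_h^n(x,\bu)=h\sum_j\delta_h^{j-n}L(y_j,u_j,t_j)+\delta_h^{N-n}g(y_N),\qquad
v_h^n(x)=\min_{\bu}J_h^n(x,\bu).
\]
The minimum exists by continuity and compactness.

\subsection{First order for the discrete functional}

\begin{lemma}\label{le:av}
Assume {\rm(H)} and {\rm(CA)}. Let $r\ge0$ and $z_n=x$. For $n\le j<N$, let
$z_{j+1}\in\R^d$ and $\ell_j\in\R$ satisfy
\[
\Bigl(\frac{z_{j+1}-z_j}{h},\,\ell_j\Bigr)=\int F\,d\pi_j,
\]
where $\pi_j$ is a probability measure on the triples
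$(z,u,s)\in\R^d\times U\times[t,T]$ with $|z-z_j|+|s-t_j|\le r$. Then there is
$\bu\in U^{N-n}$ such that
\[
Q:=h\sum_j\delta_h^{j-n}\ell_j+\delta_h^{N-n}g(z_N)
\quad\text{satisfies}\quad
|Q-J_h^n(x,\bu)|\le K(1+\tau)e^{K\tau}r.
\]
If each $\pi_j$ uses only one control value $u_j$, one may take $\bu=(u_j)$.
\end{lemma}

\begin{proof}
The set $F(z_j,U,t_j)$ is compact and convex, so some $u_j\in U$ satisfies
\[
F(z_j,u_j,t_j)=\int F(z_j,u,t_j)\,d\pi_j(z,u,s).
\]
If $\pi_j$ uses only one control value, we choose that value. Let $(y_j)$ be the
Euler trajectory of $\bu=(u_j)$, and let $e_j=|z_j-y_j|$. By (H),
\begin{equation}\label{step}
\Bigl|\int F\,d\pi_j-F(y_j,u_j,t_j)\Bigr|\le K(r+e_j).
\end{equation}
The first $d$ components give $r+e_{j+1}\le(1+hK)(r+e_j)$. Since $e_n=0$, it
follows that $r+e_j\le e^{K\tau}r$ for $n\le j\le N$. The last component of
\eqref{step} then gives $|\ell_j-L(y_j,u_j,t_j)|\le Ke^{K\tau}r$, and (H) gives
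$|g(z_N)-g(y_N)|\le Ke^{K\tau}r$. Summing, with $0<\delta_h\le1$, proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\rm(H)} and {\rm(CA)}. For $0\le n\le N-1$ and $x\in\overline\Omega$,
\begin{equation}\label{time}
|v_h^n(x)-v(x,t_n)|\le Ch,
\end{equation}
and, whenever $w_{h,k}^n(x)$ is defined,
\begin{equation}\label{main}
|w_{h,k}^n(x)-v(x,t_n)|\le C(h+k).
\end{equation}
\end{theorem}

\begin{proof}
The numbers $e^{-\lambda h}$ and $\delta_h$ lie in $[0,1]$ and differ by at most
$\lambda^2h^2/2$. Hence, for $n\le j\le N$ and $t_j\le s\le t_j+h$,
\begin{equation}\label{disc}
|e^{-\lambda(s-t_n)}-\delta_h^{j-n}|\le\lambda h+(j-n)\lambda^2h^2/2\le Ch.
\end{equation}

Let $u$ be a measurable control, with trajectory $y$ starting from $y(t_n)=x$.
Apply Lemma~\ref{le:av} with $z_j=y(t_j)$, $r=(M+1)h$, and $\pi_j$ the distribution
of $(y(s),u(s),s)$ for $s$ uniform in $[t_j,t_{j+1})$. By \eqref{disc},
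$|J_{x,t_n}(u)-Q|\le Ch$. So for every $u$ there is $\bu$ with
\[
|J_{x,t_n}(u)-J_h^n(x,\bu)|\le Ch.
\]
Every $\bu$ occurs in this way: take $u=u_j$ on $[t_j,t_{j+1})$. Thus the two
infima differ by at most $Ch$, which is \eqref{time}.

Now let $(u_j^i)$ be nodal controls. Apply Lemma~\ref{le:av} with $z_j=\hat y_j$,
$r=k$, and $\pi_j$ giving mass $\mu_i(\hat y_j)$ to $(x_i,u_j^i,t_j)$. This is
allowed by \eqref{bary}, which also gives $|I_kg-g|\le Kk$. With \eqref{disc} we
get $|J_{h,k}^n(x,(u_j^i))-Q|\le C(h+k)$. So for every $(u_j^i)$ there is $\bu$
with
\[
|J_{h,k}^n(x,(u_j^i))-J_h^n(x,\bu)|\le C(h+k).
\]
Again every $\bu$ occurs: take $u_j^i=u_j$ for all $i$. Thus
$|w_{h,k}^n(x)-v_h^n(x)|\le C(h+k)$, and \eqref{main} follows from \eqref{time}.
\end{proof}

\subsection{Bounds for the scheme}

The spreading of the chain is measured by
\[
\theta(p)=\sum_i\mu_i(p)|x_i-p|^2,\qquad
\sigma^2=\max_{i,j,u}\theta(x_i+hf(x_i,u,t_j)),\qquad
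\rho^2=k^2+N\sigma^2.
\]
Lemma~\ref{le:var} in the appendix shows that $\rho^2\le Ck^2/h$, and that
$\rho^2\le Ck$ under (R). For a random vector or matrix $W$ we write
$\|W\|=(\E|W|^2)^{1/2}$.

\begin{theorem}\label{th:scheme}
Assume {\rm(H)} and {\rm(CA)}. For $0\le n\le N-1$ and $x\in\overline\Omega$,
\[
|v_{h,k}^n(x)-v(x,t_n)|\le C\bigl(h+k/\sqrt h\bigr).
\]
If {\rm(R)} holds, this error is also at most $C(h+\sqrt k)$.
\end{theorem}

\begin{proof}
Given a feedback $a$, drive the Euler recursion with the random controls of the
chain: $Y_n=x$, $Y_{j+1}=Y_j+hf(Y_j,A_j,t_j)$. The right-hand side of \eqref{chain}
equals $\E\,J_h^n(x,(A_j))+\Delta(a)$, where
\[
\Delta(a)=h\sum_j\delta_h^{j-n}\,\E\bigl[L(X_j,A_j,t_j)-L(Y_j,A_j,t_j)\bigr]
+\delta_h^{N-n}\,\E\bigl[g(X_N)-g(Y_N)\bigr].
\]
Every realization satisfies $J_h^n(x,(A_j))\ge v_h^n(x)$. Equality holds for the
feedback $a^\circ$ with $a_j^\circ\equiv u_j$, where $(u_j)$ minimizes
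$J_h^n(x,\cdot)$. Theorem~\ref{th:chain} therefore gives
\begin{equation}\label{sandwich}
\Delta(a^*)\le v_{h,k}^n(x)-v_h^n(x)\le\Delta(a^\circ).
\end{equation}

For any feedback, put $Z_j=X_j-Y_j$ and $\xi_j=X_{j+1}-P_j$. Then
\begin{equation}\label{Z}
Z_{j+1}=Z_j+h\bigl(f(X_j,A_j,t_j)-f(Y_j,A_j,t_j)\bigr)+\xi_j.
\end{equation}
Given $X_n,\dots,X_j$, the first two terms on the right are determined, while
$\xi_j$ has mean zero by \eqref{bary} and second moment $\theta(P_j)\le\sigma^2$.
Hence $\|Z_{j+1}\|^2\le(1+hK)^2\|Z_j\|^2+\sigma^2$. Since $\|Z_n\|\le k$,
\begin{equation}\label{ms}
\|Z_j\|\le e^{K\tau}\rho\qquad(n\le j\le N).
\end{equation}
By (H), $|\Delta(a)|\le K(1+\tau)e^{K\tau}\rho$. Now use \eqref{sandwich},
\eqref{time} and Lemma~\ref{le:var}.
\end{proof}

In Theorem~\ref{th:counter}, the corner of $g$ turns a centered fluctuation into a
cost of the same size. The next assumption, which is not made in \cite{FN},
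excludes corners in the data.
\begin{itemize}
\item[(S)] $F$ and $g$ are differentiable in $x$,
$|\nabla g(x)-\nabla g(x')|\le K|x-x'|$, and
\[
|\nabla_xF(x,u,s)-\nabla_xF(x',u',s)|\le K(|x-x'|+|u-u'|).
\]
\end{itemize}

\begin{theorem}\label{th:smooth}
Assume {\rm(H)}, {\rm(CA)}, {\rm(HU)}, {\rm(R)} and {\rm(S)}. For $0\le n\le N-1$
and $x\in\overline\Omega$,
\[
-C\bigl(h+e^{CL_u}k\bigr)\le v_{h,k}^n(x)-v(x,t_n)\le C(h+k).
\]
\end{theorem}

\begin{proof}
Keep the notation of the previous proof, and let $a$ be a feedback whose maps $a_j$
are $\Lambda$-Lipschitz on the nodes. Write $\sd(W)=\|W-\E W\|$. If $W'$ is an
independent copy of $W$, then $2\sd(W)^2=\|W-W'\|^2$. So a map that is
$c$-Lipschitz on the range of $W$ multiplies $\sd(W)$ by at most $c$.

By (H) and (HU), $P_j$ is a $(1+hK(1+\Lambda))$-Lipschitz function of $X_j$. As
$\xi_j$ has conditional mean zero,
\[
\sd(X_{j+1})^2=\sd(P_j)^2+\|\xi_j\|^2
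\le(1+hK(1+\Lambda))^2\sd(X_j)^2+\sigma^2.
\]
Since $\sd(X_n)\le k$, we obtain $\sd(X_j)\le e^{K(1+\Lambda)\tau}\rho$ for
$n\le j\le N$.

Let $B_j=\nabla_xF(X_j,A_j,t_j)$. Its operator norm is at most $K$ by (H). By (S),
$\sd(B_j)\le K(1+\Lambda)\sd(X_j)$ and
\[
|F(X_j,A_j,t_j)-F(Y_j,A_j,t_j)-B_jZ_j|\le K|Z_j|^2.
\]
Write $\E[B_jZ_j]=(\E B_j)(\E Z_j)+\E[(B_j-\E B_j)Z_j]$. The Cauchy--Schwarz
inequality and \eqref{ms} give
\begin{align}
\bigl|\E[F(X_j,A_j,t_j)-F(Y_j,A_j,t_j)]\bigr|
&\le K|\E Z_j|+\sd(B_j)\|Z_j\|+K\|Z_j\|^2\notag\\
&\le K(\varepsilon+|\E Z_j|),\label{weak}
\end{align}
where $\varepsilon=(2+\Lambda)e^{K(2+\Lambda)\tau}\rho^2$. The same computation,
with $\nabla g(X_N)$ in place of $B_j$, gives
$|\E[g(X_N)-g(Y_N)]|\le K(\varepsilon+|\E Z_N|)$.

Taking means in \eqref{Z} and using \eqref{weak}, we get
\[
\varepsilon+|\E Z_{j+1}|\le(1+hK)(\varepsilon+|\E Z_j|),\qquad \E Z_n=0.
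\]
Hence $\varepsilon+|\E Z_j|\le e^{K\tau}\varepsilon$. With Lemma~\ref{le:var}, it
follows that
\[
|\Delta(a)|\le K(1+\tau)e^{K\tau}\varepsilon\le Ce^{C\Lambda}k.
\]
Insert this in \eqref{sandwich}, with $\Lambda=L_u$ for $a^*$ and $\Lambda=0$ for
$a^\circ$, and use \eqref{time}.
\end{proof}

\begin{remark}
For $k=2h$, both bounds in Theorem~\ref{th:scheme} are of order $\sqrt h$. By
Theorem~\ref{th:counter}, this order cannot be improved under the assumptions of
\cite{FN}, and (S) cannot be dropped from Theorem~\ref{th:smooth}. The two-sided
bound in Theorem~\ref{th:smooth} is of first order provided $L_u$ stays bounded
under refinement. We do not prove such a bound on $L_u$, nor do we decide whether
the dependence on $L_u$ can be made linear under (S).
\end{remark}

\appendix
\section{Interpolation bounds}

\begin{lemma}\label{le:var}
On every mesh, $\rho^2\le2\tau k^2/h$. Under {\rm(H)} and {\rm(R)}, also
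$\rho^2\le(\operatorname{diam}\Omega+2\kappa M\tau)k$.
\end{lemma}

\begin{proof}
By \eqref{bary}, $\theta\le k^2$. Hence $\rho^2\le(N+1)k^2\le2\tau k^2/h$.

Now assume (H) and (R). If $p$ lies in a simplex with circumcenter $c$ and
circumradius $R$, then \eqref{bary} gives
\[
0\le\theta(p)=\sum_i\mu_i(p)|x_i-c|^2-|p-c|^2=R^2-|p-c|^2.
\]
So $|\nabla\theta(p)|=2|p-c|\le2R\le2\kappa k$ on that simplex. By \eqref{inv}, the
segment from $x_i$ to $x_i+hf(x_i,u,t_j)$ lies in $\overline\Omega$. It has length
at most $Mh$ and splits into finitely many pieces, each contained in one simplex.
Since $\theta$ is continuous and $\theta(x_i)=0$, we get
$\sigma^2\le2\kappa Mhk$. The second bound follows from $Nh=\tau$ and
$k\le\operatorname{diam}\Omega$.
\end{proof}

\end{document}
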